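# How Many Density Evaluations Does a Near-Optimal Scalar Quantizer Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The approximate Lloyd-Max scheme of Anavangot and Kumar avoids integrals by using only point values of a source density of bounded slope. We determine how accurate any scheme of this kind can be. A designer evaluates the density at $n$ adaptively chosen points and outputs $K$ levels, where $K$ exceeds a constant. The loss is the relative excess of the mean square error over the optimum. For densities on $[0,1]$ with slope at most a fixed $m>2$, the minimax loss has order $\min\{n^{-1/3},K^2/n\}$ for deterministic designs and $\min\{n^{-1/3},K^{1/2}/n,K^2/n^{3/2}\}$ for randomized designs. For densities that are also bounded below by a fixed $a\in(0,1)$, the deterministic order is $n^{-2}+1/\max\{K,n\}$. Raising the budget from $\sqrt K$ to $K$ then gains only a constant factor. Randomization removes this plateau: for $n\ge\sqrt K$ it attains order $K^{1/4}/(\sqrt n\max\{K,n\})$, which is optimal up to a factor $\log^2 n$ when $n\le\exp(K^{1/3})$.

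**Index Terms**—Quantization (signal), Query complexity, Minimax lower bounds, Randomized algorithms

## I. Introduction

A sensor that designs its own quantizer must do so with little computation. The Lloyd-Max algorithm [1], [2] integrates the source density over every cell in every iteration. Anavangot and Kumar [3] proposed the Approximate Lloyd-Max (ALM) scheme, which replaces the density between the two neighbors of a level by a chord. The source then enters only through point values of its density, about $K$ per sweep for $K$ levels. Assuming a bounded slope, they argue that the resulting levels are nearly optimal for large $K$.

This leaves open how much could be gained by a better interpolation rule, a better choice of evaluation points, or more sweeps. We answer the question for all designs at once. The designer may choose $n$ points adaptively and may compute without limit. Its loss is the fraction by which its mean square error exceeds that of the best $K$-level quantizer.

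The results are as follows. They hold for all sufficiently large $K$, with constants depending only on the slope bound $m$ and, where present, the lower bound $a$.

1. For slope at most $m>2$, the minimax loss of deterministic designs has order $\min\{n^{-1/3},K^2/n\}$. That of randomized designs has order $\min\{n^{-1/3},K^{1/2}/n,K^2/n^{3/2}\}$. Both hold for every $n\ge1$ (Theorems 3.1 and 4.1).
2. For slope at most $m>0$ and density at least $a\in(0,1)$, the deterministic order is $n^{-2}+1/\max\{K,n\}$ for every $n\ge1$ (Theorems 3.2 and 4.2).
3. For the same class, randomized designs attain order
$$r_{K,n}=\begin{cases}n^{-2},&n\le\sqrt K,\\ K^{-3/4}n^{-1/2},&\sqrt K\le n\le K,\\ K^{1/4}n^{-3/2},&n\ge K.\end{cases}$$
This is optimal up to a factor $\log^2(Kn)$ when $n\le\exp(K^{1/3})$ (Theorems 3.2 and 4.2).
4. Consider a fixed-point condition that reads $O(K)$ density values, as ALM's does, and that always has a solution. It cannot guarantee a loss below order $K^{-1/3}$ on the first class, or below order $K^{-1}$ on the second (Corollary 5.1).

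*Key ideas:* The designer needs a good quantizer but does not need to know its cost. Hiding mass between evaluation points therefore helps an adversary only if it changes which quantizer is best. We construct densities with tied or nearly tied quantizers, and let the hidden mass break the ties. When the density may vanish, the ties concern how many levels each light region receives. When it is bounded below, they concern the position of the levels relative to a ripple of height $O(1/K)$. Such a ripple can create about $\sqrt K/\log n$ independent near-ties.

## II. Related Literature

ALM was introduced in [3] and developed further, with a data-driven variant, in [4]. For a known density, the Panter-Dite formula [5] gives the asymptotic optimal error, and companding attains it; see [6], [7]. Proposition 2 below is an elementary quantitative form of that formula. Discrete sources can be quantized exactly by dynamic programming [8]. Convexity of the optimal cost in the number of levels is known from that setting [9], and we include a short proof.

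The closest minimax results concern design from independent source samples [10], [11]. Bartlett, Linder and Lugosi [11] obtained their lower bound from pairs of atoms, half of which should receive two levels. Section IV-B adapts their idea. Here the pairs must obey the slope bound, so they are made very light and are balanced against a bulk that takes almost all the levels.

For integrating a Lipschitz function from $n$ values, the optimal errors have order $n^{-1}$ without randomization and $n^{-3/2}$ with it [12], [13]. We borrow control variates, fooling functions and randomly signed bumps from that theory. The ripple constructions treat the levels as a Frenkel-Kontorova chain [14]. The telescoping argument in Appendix B is the effective potential method of Chou and Griffiths [15], run backwards to produce a potential with prescribed minimizers.

The integration rates account only for the terms $K^2/n$ and $K^2/n^{3/2}$ in item 1, which are sharp only once $n$ reaches order $K^3$. Lower bounds for integration or for source samples do not apply directly to the present model, and we know of no earlier lower bound for it.

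*Notations:* The positive constants $c,C,K_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$ and $a$. They may change from line to line. Throughout, $K\ge K_0$. A density is identified with its measure, so $f(I)=\int_If$. The length of an interval is $|I|$, and the mass of a measure is $|\mu|$.

*Organization:* Section III gives the model and the designs. Section IV proves the lower bounds, and Section V applies them to ALM. Two constructions are deferred to the appendices.

## III. Nearly Optimal Quantizers from Finitely Many Density Values

### A. Assumptions on the source and the designer

Let $\mathcal F_m$ be the set of probability densities on $[0,1]$ with $|f(x)-f(y)|\le m|x-y|$. Its members satisfy $1-m/2\le f\le1+m$. For $0<a<1$, let $\mathcal F_{m,a}$ consist of those with $f\ge a$.

A quantizer is a nonempty finite set $Q\subset[0,1]$, used with nearest-level encoding. For a finite measure $\mu$, put
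$$\phi_Q(x)=\operatorname{dist}(x,Q)^2,\qquad R(\mu,Q)=\int\phi_Q\,d\mu,\qquad R_k(\mu)=\min_{\#Q\le k}R(\mu,Q).$$
The loss of a quantizer with at most $K$ levels is
$$\rho(f,Q)=R(f,Q)/R_K(f)-1.$$

A design knows $K$ and the class $\mathcal F$. It obtains the exact value of $f$ at no more than $n$ adaptively chosen points, and outputs at most $K$ levels. Let $\rho^{\rm det}(\mathcal F)$ be the infimum, over deterministic designs, of the worst loss on $\mathcal F$. Define $\rho^{\rm ran}(\mathcal F)$ in the same way for randomized designs and expected loss. Both are nonincreasing in $n$, and $\rho^{\rm ran}\le\rho^{\rm det}$.

### B. Properties of the optimal cost

Write $\lambda_k(\mu)=R_k(\mu)-R_{k+1}(\mu)$.

**Proposition 1** (*The value of one level*).

(a) $\lambda_k(\mu)$ is nonincreasing in $k$, and $\lambda_k(\mu)\le2|\mu|/k^3$.

(b) For $f\in\mathcal F_m$, we have $R_k(f)\asymp k^{-2}$ and $\lambda_k(f)\asymp k^{-3}$.

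(c) If $Q$ attains $R_k(\mu)$ and an interval $I\subset[0,1]$ has $\operatorname{dist}(I,Q)\ge|I|$, then $\mu(I)|I|^2\le3|\mu|/k^3$.

*Proof.* (a) Merge optimal lists of $k-1$ and $k+1$ levels into one sorted list, keeping repetitions. Split it into its odd and even entries. For any $x$, the two nearest entries can be taken consecutive, so one is odd and one is even. The split therefore does not increase the sum of the two squared errors at $x$. This gives $2R_k\le R_{k-1}+R_{k+1}$.

Equally spaced levels give $R_j\le|\mu|/(4j^2)$. With $j=\lceil k/2\rceil$, we get $\lambda_k\le R_j/(k+1-j)\le2|\mu|/k^3$.

(b) At most half the mass lies within distance $1/(4k(1+m))$ of $k$ levels, so $R_k\ge c/k^2$. For a large constant integer $D$, part (a) gives $\lambda_k\ge(R_k-R_{Dk})/(Dk)\ge c/k^3$.

(c) Adding the midpoint of $I$ saves at least $\frac34\mu(I)|I|^2$, and the saving is at most $\lambda_k$. ∎

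In particular, $\rho(f,Q)\asymp K^2[R(f,Q)-R_K(f)]$, and
$$R_{K-N}(f)\le R_K(f)+16N/K^3\qquad(0\le N\le K/2).\tag{1}$$

Let $J(f)=\int f^{1/3}$. On $\mathcal F_m$ it lies between $(1+m)^{-2/3}$ and $1$.

**Proposition 2** (*Panter-Dite formula with remainder*). If $f\in\mathcal F_m$ and $f\ge t>0$, then $|12K^2R_K(f)-J(f)^3|\le C/(Kt)$.

*Proof.* For a partition into intervals, let $l_k$ be their lengths and $f_k$ the minima of $f$ on them.

First take $K$ intervals with equal integrals of $f^{1/3}$, and place levels at their midpoints. Since $f_kl_k^3\le(J/K)^3$,
$$12R_K\le\sum_kf_kl_k^3\Big(1+\frac{ml_k}t\Big)\le\frac{J^3}{K^2}\Big(1+\frac m{Kt}\Big).$$

Next take the cells of an optimal quantizer. Proposition 1(c) gives $l_k\le C/(Kt^{1/3})$. Hölder's inequality gives
$$12R_K\ge\sum_kf_kl_k^3\ge K^{-2}\Big(\sum_kf_k^{1/3}l_k\Big)^3.$$
Finally, $0\le J-\sum f_k^{1/3}l_k\le mt^{-2/3}\max l_k\le C/(Kt)$. ∎

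Write a quantizer as a list $q_1\le\dots\le q_K$, repeating levels if needed. Its gaps are $G_0=[0,q_1]$, $G_k=[q_k,q_{k+1}]$ and $G_K=[q_K,1]$. Put $h_k=|G_k|$ for the interior gaps and $h_k=2|G_k|$ for the two end gaps. The symbol $\sum'$ denotes a sum over $0\le k\le K$ with the end terms halved. The mean of $\phi_Q$ on $G_k$ is $h_k^2/12$.

For a probability density $p$, let $s_k(p)$ be $Kh_k$ times the mean of $p$ on $G_k$. Then $\sum's_k(p)=\sum'1=K$. Define
$$A(s)=\frac{s^3-3s+2}{12}=\frac{(s-1)^2(s+2)}{12}.$$

Suppose that $f\in\mathcal F_{m,a}$ and $\max h_k=O(1/K)$, and put $p_f=f^{1/3}/J(f)$. On each gap, $f$ is constant up to a factor $1+O(1/K)$. Hence $12K^3R(f,Q)=(1+O(1/K))J^3\sum's_k(p_f)^3$. With Proposition 2 this gives
$$\rho(f,Q)=\frac{12}K{\sum}'A(s_k(p_f))+O(1/K).\tag{2}$$

**Proposition 3** (*A small set containing the optimum*). Let $f\in\mathcal F_{m,a}$, and let $p$ be a probability density with $p/p_f=1+O(K^{-1/2})$. For a large enough constant $C_*$, put
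$$\mathcal Q(p)=\Big\{Q:{\sum}'(s_k(p)-1)^2\le C_*\Big\},\qquad d(Q,Q')=\min\{1,K\max_k|q_k-q_k'|\}.$$

(a) The set $\mathcal Q(p)$ contains every optimal quantizer for $f$. On it, $\max h_k\le C/K$ and $|\phi_Q-\phi_{Q'}|\le CK^{-2}d(Q,Q')$.

(b) Let $Z_Q$ be a centered random process, continuous in $Q\in\mathcal Q(p)$, such that $\mathbb E\exp(\theta(Z_Q-Z_{Q'}))\le\exp(\theta^2v^2d(Q,Q')^2)$ for all real $\theta$. Then
$$\mathbb E\sup_{Q,Q'}|Z_Q-Z_{Q'}|\le CvK^{1/4}.$$

*Proof.* (a) An optimal quantizer has $\max h_k\le C/K$ by Proposition 1(c). So (2) gives $\sum'(s_k(p_f)-1)^2\le C$. Replacing $p_f$ by $p$ changes each $s_k$ by $O(K^{-1/2})$, which proves the inclusion. The other claims follow from $s_k(p)\le C$ and $p\ge c$.

(b) Put $u_0=0$ and $u_k=K\int_0^{q_k}p-k+\frac12$. Then $u_1=(s_0-1)/2$ and $u_{k+1}-u_k=s_k-1$ for $k\ge1$. The piecewise linear function with values $u_k/\sqrt K$ at the points $k/K$ therefore lies in a fixed ball of $W^{1,2}[0,1]$.

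By Birman and Solomyak [16], such a ball is covered by $\exp(C/\delta)$ balls of radius $\delta$ in the supremum norm. Since $d\le C\max|u_k-u_k'|$, the covering numbers of $(\mathcal Q(p),d)$ satisfy $\log N(\delta)\le C\sqrt K/\delta$. Dudley's inequality [17, Sec. 8.1] bounds the expected supremum by
$$Cv\int_0^1\sqrt{\log N(\delta)}\,d\delta\le CvK^{1/4}.\qquad∎$$

The designs below use up to $3n$ evaluations. Replacing $n$ by $\lfloor n/3\rfloor$ affects only constants, and for $n<3$ equally spaced levels have bounded loss.

### C. Designs for densities that may vanish

**Theorem 3.1** (*Achievable loss under a slope bound*). For every $m>0$ and $n\ge1$,
$$\rho^{\rm det}(\mathcal F_m)\le C\min\Big\{n^{-1/3},\frac{K^2}n\Big\},\qquad \rho^{\rm ran}(\mathcal F_m)\le C\min\Big\{n^{-1/3},\frac{K^{1/2}}n,\frac{K^2}{n^{3/2}}\Big\}.$$

*Proof.* Put $\delta=m/n$. The values at the midpoints of $n$ equal intervals give a step function $\ell$ with $0\le\ell\le f\le\ell+\delta$.

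*Deterministic design:* Output an optimal quantizer for $\ell+\delta$. Its cost under $f$ is at most $R_K(f+\delta)\le R_K(f)+\delta$, which gives the term $K^2/n$.

For $n\le K^3$, take $N=\lceil Kn^{-1/3}/4\rceil$. Combining $N$ equally spaced levels with $K-N$ optimal levels for $f$, and using (1), gives
$$R_K(f+\delta)\le R_K(f)+16N/K^3+\delta/N^2\le R_K(f)+CK^{-2}n^{-1/3}.$$

*Randomized design:* Put $e=f-\ell$, so that $0\le e\le\min\{f,\delta\}$. Draw independent uniform points $U_1,\dots,U_n$ and form the measure
$$\nu=\ell\,dx+\frac1n\sum_ie(U_i)\,\delta_{U_i}.$$
Then $\mathbb E\nu=f$ and $|\nu|\le1+m$. With $\omega=m/n^2$, every interval $I$ has $\operatorname{Var}\nu(I)\le\omega f(I)$.

Let $Y_I=\sup_x|(\nu-f)(I\cap[0,x])|$. Symmetrize with random signs, order the $U_i$, and apply Doob's $L^2$ inequality. This yields
$$\mathbb EY_I\le4\Big(\frac1n\int_Ie^2\Big)^{1/2}\le4\sqrt{\omega f(I)}.\tag{3}$$
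Integration by parts gives
$$\Big|\int_I\phi_Q\,d(\nu-f)\Big|\le\Big(\sup_I\phi_Q+\int_I|\phi_Q'|\Big)Y_I.\tag{4}$$
For $I=[0,1]$, the first bound in (3) now shows that $\mathbb E\sup_Q|R(\nu,Q)-R(f,Q)|\le Cn^{-3/2}$. An optimal quantizer for $\nu$ thus has expected loss at most $CK^2n^{-3/2}$.

It remains to attain $K^{1/2}/n$ when $n\ge K^{3/4}$. Put $N=\lfloor K^{3/2}/n\rfloor$. Let $\hat Q$ consist of $K-N$ optimal levels for $\nu$ and the $N$ points $j/(N+1)$, $1\le j\le N$. Unbiasedness and (1) give
$$\mathbb ER(\nu,\hat Q)\le R_{K-N}(f)\le R_K(f)+16K^{-3/2}/n.\tag{5}$$

To bound $R(f,\hat Q)-R(\nu,\hat Q)$, partition $[0,1)\setminus\hat Q$ into the maximal dyadic intervals $I$ with $\operatorname{dist}(I,\hat Q)\ge|I|$. Each has three properties:

- By maximality, $\operatorname{dist}(x,\hat Q)\le4|I|$ on $I$.
- Because of the added points, $|I|\le1/(N+1)$.
- By Proposition 1(c), $\nu(I)|I|^2\le\zeta:=24(1+m)/K^3$.

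Call a dyadic interval *light* if $f(I)|I|^2\le2\zeta$, and *heavy* otherwise. This classification is not random.

By (4), a light interval of the partition contributes at most $24|I|^2Y_I$. We sum this bound over all light intervals. For a maximal light interval $I_0$, Cauchy-Schwarz on each generation gives
$$\sum_{I\subset I_0}|I|^2\sqrt{f(I)}\le|I_0|^2\sqrt{f(I_0)}\sum_{j\ge0}2^{-3j/2}\le2|I_0|\sqrt{2\zeta}.$$
The maximal light intervals are disjoint. By (3), the light intervals contribute at most $C\sqrt{\omega\zeta}$ in expectation.

A heavy interval belongs to the partition only if $\nu(I)\le f(I)/2$. By Chebyshev's inequality this has probability at most $4\omega/f(I)$. Its contribution is at most $16|I|^2f(I)$. The heavy intervals therefore contribute, in expectation, at most
$$64\omega\sum_{|I|\le1/(N+1)}|I|^2\le\frac{128\,\omega}{N+1}.$$

Both totals are $O(K^{-3/2}/n)$. Adding (5) completes the proof. ∎

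### D. Designs for densities bounded away from zero

**Theorem 3.2** (*Achievable loss for positive densities*). For $m>0$, $0<a<1$ and $n\ge1$,
$$\rho^{\rm det}(\mathcal F_{m,a})\le C\Big(n^{-2}+\frac1{\max\{K,n\}}\Big),\qquad\rho^{\rm ran}(\mathcal F_{m,a})\le Cr_{K,n}.$$

*Proof.* Let $\hat f$ interpolate $f$ linearly at the midpoints of $n$ equal intervals, and be constant beyond the outermost ones. Then $\hat f\ge a$, its slope is at most $m$, and $|\hat f-f|\le m/n$. The probability density $p\propto\hat f^{1/3}$ satisfies $p/p_f=1+O(1/n)$.

*Deterministic design:* Choose the levels by $\int_0^{q_k}p=(k-\frac12)/K$. Then $s_k(p_f)=1+O(1/n)$, and (2) bounds the loss by $C(n^{-2}+K^{-1})$. For $n\ge K$, use an optimal quantizer for $\hat f$ instead. Its loss is $O(1/n)$ because $\hat f/f=1+O(1/n)$. The first design also proves the randomized bound for $n\le\sqrt K$.

For $n\ge\sqrt K$, Proposition 3 applies to $p$. We minimize an estimate $\hat R(Q)$ over $\mathcal Q(p)$. The excess cost is at most the oscillation of $R(f,Q)-\hat R(Q)$ on that set. As before, the $U_i$ are independent and uniform.

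*Randomized design for $n\ge K$:* Take
$$\hat R(Q)=R(\hat f,Q)+\frac1n\sum_i(f-\hat f)(U_i)\phi_Q(U_i).$$
By Hoeffding's lemma, the error satisfies Proposition 3(b) with $v=CK^{-2}n^{-3/2}$. The expected loss is at most $CK^{1/4}n^{-3/2}$.

*Randomized design for $\sqrt K\le n\le K$:* Here we sample slopes. Let $\tilde f$ be the linear interpolant of $f$ on the grid of mesh $K^{-2}$, and put $e=\tilde f-\hat f$. Then $|e|\le2m/n$ and $|e'|\le2m$. One value of $e'$ costs two evaluations.

Let $\bar\phi_Q=h_k^2/12$ on $G_k$, and put $\chi_Q(x)=\int_0^x(\phi_Q-\bar\phi_Q)$. This function vanishes at $0$, at $1$ and at every level. On $\mathcal Q(p)$,
$$R(f,Q)=R(\hat f,Q)+\int e\,\bar\phi_Q-\int e'\chi_Q+O(K^{-4}).$$

Since $p$ has bounded slope, on $G_k$ we have
$$\big|\bar\phi_Q-1/(12K^2p^2)\big|\le CK^{-2}\big(|s_k(p)-1|+1/K\big).$$
By Cauchy-Schwarz, the left side has integral $O(K^{-5/2})$. So $\int e\bar\phi_Q$ oscillates by at most $CK^{-5/2}/n$ on $\mathcal Q(p)$.

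Next, $\chi_Q(x)$ is a continuous, piecewise cubic, homogeneous function of the distances from $x$ to the ends of its gap. These distances are $O(1/K)$, so $|\chi_Q|\le CK^{-3}$. Move the levels linearly from $Q$ to $Q'$. The value $\chi_Q(x)$ stays continuous when a level crosses $x$, because it vanishes then. Differentiating along the path gives $|\chi_Q-\chi_{Q'}|\le CK^{-3}d(Q,Q')$.

Take $\hat R(Q)=R(\hat f,Q)-\frac1n\sum_ie'(U_i)\chi_Q(U_i)$. Its sampling error satisfies Proposition 3(b) with $v=CK^{-3}n^{-1/2}$. The expected loss is at most
$$C\big(K^{-3/4}n^{-1/2}+K^{-1/2}n^{-1}+K^{-2}\big)\le CK^{-3/4}n^{-1/2}.\qquad∎$$

## IV. Converse Analysis of Evaluation-Based Designs

### A. Hidden perturbations and small budgets

Say that $\mathcal F$ *hides loss $\epsilon$ from $n$ points* if it contains a density $f_0$ with the following property. For every set $X$ of at most $n$ points and every $Q$ with at most $K$ levels, some $f\in\mathcal F$ agrees with $f_0$ on $X$ and has $\rho(f,Q)\ge\epsilon$. Running a design on $f_0$ then shows that $\rho^{\rm det}(\mathcal F)\ge\epsilon$.

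For randomized designs we use families $f_\sigma=f_0+\sum_i\sigma_i\psi_i$. The $\psi_i$ have integral zero, at most one is nonzero at any point, and $f_\sigma\in\mathcal F$ whenever all $|\sigma_i|\le1$. Draw the $\sigma_i$ as independent uniform signs. By averaging, it suffices to bound the mean loss of a deterministic design.

Each evaluation reveals at most one sign. Put $\bar\sigma_i=\sigma_i$ for the revealed signs and $\bar\sigma_i=0$ otherwise. Given the observations, the other signs remain uniform. Since $R$ is linear in the density, the output $\hat Q$ satisfies
$$\mathbb E\rho(f_\sigma,\hat Q)\ge4K^2\,\mathbb E\big[R_K(f_{\bar\sigma})-R_K(f_\sigma)\big].\tag{6}$$

We use two further facts. For fixed numbers $c_i$, the sum $\sum\bar\sigma_ic_i$ consists of at most $n$ martingale differences, each bounded by $\max|c_i|$. Also, a sum $S$ of $B$ independent signs has $\mathbb E|S|\ge\sqrt{B/3}$, by Hölder's inequality and $\mathbb ES^4\le3B^2$.

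For $m>2$, put $\beta=\sqrt{2/m}<1$ and $g(x)=m(\beta-x)_+$. Then $g\in\mathcal F_m$.

**Proposition 4** (*Small budgets*). If $m>2$ and $n\le cK^{3/4}$, then $\rho^{\rm ran}(\mathcal F_m)\ge cn^{-1/3}$. If $m>0$ and $n\le c\sqrt K$, then $\rho^{\rm ran}(\mathcal F_{m,a})\ge cn^{-2}$.

*Proof.* In the first case take $t=1/(2n)$ and $f_0=(1-t)g+t$. In the second take $t=1$ and $f_0=1$. In both, $f_0=t$ on a fixed interval.

Cut that interval into $2n$ equal pieces. Let $\psi_i$ be one period of a sine on the $i$th piece, with amplitude $c/n\le t/2$. For small $c$, all $f_\sigma$ lie in the class. Strict concavity gives
$$\int\big[t^{1/3}-(t\pm\psi_i)^{1/3}\big]\ge ct^{-5/3}n^{-3}.$$
At least $n$ signs are unrevealed, so $J(f_{\bar\sigma})-J(f_\sigma)\ge ct^{-5/3}n^{-2}$. By (6) and Proposition 2, the mean loss is at least $ct^{-5/3}n^{-2}-C/(Kt)$. Substituting the two values of $t$ proves the claims. ∎

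### B. Densities that may vanish

**Theorem 4.1** (*Optimality under a slope bound*). For $m>2$ and every $n\ge1$,
$$\rho^{\rm det}(\mathcal F_m)\ge c\min\Big\{n^{-1/3},\frac{K^2}n\Big\},\qquad \rho^{\rm ran}(\mathcal F_m)\ge c\min\Big\{n^{-1/3},\frac{K^{1/2}}n,\frac{K^2}{n^{3/2}}\Big\}.$$
For $n\ge K^{3/4}$, the class hides the first of these losses from $n$ points.

*Proof.* By Proposition 4 and monotonicity in $n$, we may assume $n\ge K^{3/4}$.

*Base density:* For a small constant $c_0$, put
$$M=\lceil c_0Kn^{-1/3}\rceil,\qquad\gamma=(1-\beta)/2,\qquad\Delta=\gamma/(60M).$$
Then $M\le2c_0K^{3/4}\le n$. Partition $[1-\gamma,1]$ into $2M$ *regions* of length $30\Delta$.

In a region with center $z$, place two symmetric trapezoids centered at $z\pm4\Delta$. Each has height $t$, base $2\Delta$ and flat top of length $\Delta$. Call these two trapezoids a *cluster*. Complete the density $f_0$ by the *bulk* $(1-\gamma t/10)g$, whose region is $[0,1-\gamma)$.

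Choose $t$ to solve the linear equation
$$48t\Delta^3=(1-\gamma t/10)\lambda_{K-3M}(g),$$
and call the common value $\lambda$. Proposition 1(b) gives $t\asymp(M/K)^3$, so $t\ge c/n$. The trapezoids have slope $2t/\Delta\le CM^4/K^3$, which is at most $m$ for small $c_0$. Hence $f_0\in\mathcal F_m$.

*Perturbations:* Let $B=\lceil12n/M\rceil$, and cut each flat top into $2B$ equal pieces. Their length has order $1/n$.

For $j\le M$ and $i\le B$, the function $\psi_{j,i}$ consists of eight tents of height $c_1/n$. Four are positive. They lie in cluster $2j-1$, on the $i$th piece to either side of each trapezoid center. Four are negative, and lie at the same places in cluster $2j$. Take $c_1$ so small that the slopes are at most $m$ and $c_1/n\le t/2$. Then $f_\sigma\in\mathcal F_m$ whenever all $|\sigma_{j,i}|\le1$.

*Cost of one cluster:* Let $\mu$ be a perturbed cluster. It is symmetric about $z$, and its halves are symmetric about $z\pm4\Delta$. Let $D\le|\mu|\Delta^2$ be the cost of the two levels $z\pm4\Delta$. Then $R_1(\mu)=16|\mu|\Delta^2+D$.

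Also $R_2(\mu)=D$. Indeed, the two levels may be taken in $[z-5\Delta,z+5\Delta]$. If their threshold cuts one half, the other half costs at least $8|\mu|\Delta^2$. Otherwise each half uses a single level, and the cost is at least $D$.

Put $S_j=\sum_i\sigma_{j,i}$ and $\kappa=16c_1\Delta^3/(nB)\asymp(Mn)^{-2}$. Clusters $2j-1$ and $2j$ have, respectively,
$$\lambda_1(\mu)=16|\mu|\Delta^2=\lambda\pm\kappa S_j,\qquad\text{where }|\kappa S_j|\le\lambda/6.$$
For $k\ge2$ we have $\lambda_k(\mu)\le D<\lambda$.

*Allocation of levels:* For each part $\mu$, bulk or cluster, let $\Phi_\mu(k)=R_k(\mu)+\lambda k$. By Proposition 1(a), the bulk minimizes $\Phi_\mu$ at $K-3M$. In each pair of clusters, one minimizes it at $2$ and the other at $1$. These counts total $K$, so
$$R_K(f_\sigma)+\lambda K\le\sum_\mu\min\Phi_\mu.\tag{7}$$

Now let $Q$ have at most $K$ levels, of which $k_\mu$ lie in the region of $\mu$. For a cluster we claim that
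$$R(\mu,Q)+\lambda k_\mu\ge\Phi_\mu(\max\{k_\mu,1\}).$$
If $k_\mu\ge1$, project these levels onto $[z-5\Delta,z+5\Delta]$. Every point of the cluster is then within $10\Delta$ of them, so outside levels are of no use. If $k_\mu=0$, then $R(\mu,Q)\ge100|\mu|\Delta^2\ge\Phi_\mu(1)$.

For the bulk, $R(\mu,Q)+\lambda k_\mu\ge\min\Phi_\mu$. This is clear if every point of $[0,\beta]$ has a nearest level in the bulk's region. Otherwise some such point is at distance at least $\gamma$ from $Q$. Then $R(\mu,Q)\ge c$, whereas $\min\Phi_\mu=O(K^{-2})$.

Put $d_j=1$ if region $2j-1$ holds at least two levels of $Q$, and $d_j=-1$ otherwise. Summing over the parts and subtracting (7) gives
$$R(f_\sigma,Q)-R_K(f_\sigma)\ge\frac\kappa2\sum_{j=1}^M\big(|S_j|-d_jS_j\big).\tag{8}$$

*Deterministic bound:* Given $X$ and $Q$, put $\sigma_{j,i}=0$ if $\psi_{j,i}$ is nonzero somewhere on $X$, and $\sigma_{j,i}=-d_j$ otherwise. Then $f_\sigma=f_0$ on $X$. The right side of (8) is at least $\kappa(MB-n)\ge11\kappa n$. The loss is therefore at least $cK^2/(M^2n)$.

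*Randomized bound:* Let $n_j$ signs with first index $j$ be revealed. By the martingale property,
$$\mathbb E[d_jS_j]=\mathbb E\Big[d_j\sum_i\bar\sigma_{j,i}\Big]\le\sqrt{\mathbb En_j}.$$
These terms sum to at most $\sqrt{Mn}$, while $\sum_j\mathbb E|S_j|\ge M\sqrt{B/3}\ge2\sqrt{Mn}$. By (8), the mean loss is at least $cK^2(Mn)^{-3/2}$.

Since $M\asymp\max\{1,Kn^{-1/3}\}$, both claims follow. ∎

### C. Densities bounded away from zero

Let $Q_0$ be the uniform quantizer, with levels $(k-\frac12)/K$. The next two propositions are proved in the appendices.

**Proposition 5** (*An exact tie*). There is a probability density $f_0=1+O(1/K)$ of slope at most $m/2$ for which $Q_0$ and a second quantizer $Q_1$ are both optimal. The function $\xi=K^2(\phi_{Q_0}-\phi_{Q_1})$ satisfies $|\xi|\le1$ and
$$\int_0^1\xi(x)\cos(2\pi Kx)\,dx\ge c_2$$
for a constant $c_2\in(0,1)$.

**Proposition 6** (*Many independent near-ties*). Let $\sqrt K\le n\le\exp(K^{1/3})$. There are integers $L\asymp\sqrt K\log n$ and $M\asymp K/L$, together with

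- a probability density $f_0=1+O(1/K)$ of slope at most $m/2$, for which $Q_0$ is optimal,
- disjoint intervals $C_1,\dots,C_M$, each made of $L$ cells of $Q_0$, and
- shifts $\tau_1,\dots,\tau_M\in[\frac16,\frac13]$,

with the following property. For every $\Theta\subset\{1,\dots,M\}$, some $K$-level quantizer $Q_\Theta$ satisfies
$$R(f_0,Q_\Theta)\le R_K(f_0)+CK^{-2}n^{-4}.$$
On $C_j$, the value $\phi_{Q_\Theta}(x)$ equals $\phi_{Q_0}(x-\tau_j/K)$ if $j\in\Theta$, and $\phi_{Q_0}(x)$ otherwise.

**Theorem 4.2** (*Lower bounds for positive densities*). Let $m>0$ and $0<a<1$. For every $n\ge1$,
$$\rho^{\rm det}(\mathcal F_{m,a})\ge c\Big(n^{-2}+\frac1{\max\{K,n\}}\Big).$$
For $n\ge K$, the class hides loss $c/n$ from $n$ points. For $1\le n\le\exp(K^{1/3})$,
$$\rho^{\rm ran}(\mathcal F_{m,a})\ge c\,r_{K,n}/\log^2(Kn).$$

*Proof. Deterministic bound:* By Proposition 4 and monotonicity, it suffices to prove the hiding claim. Use Proposition 5, and let $X$ have at most $n$ points, where $n\ge K$.

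Put $\theta(x)=\min\{1,20n\operatorname{dist}(x,X)/c_2\}$. It equals $1$ outside a set of measure at most $c_2/10$. The number $b=\int\theta\cos(2\pi Kx)\big/\int\theta$ therefore has $|b|\le c_2/5$. Define
$$\psi(x)=\frac cn\,\theta(x)\big(\cos(2\pi Kx)-b\big).$$
It has integral zero and vanishes on $X$. Since $n\ge K$, both $f_\pm=f_0\pm\psi$ lie in $\mathcal F_{m,a}$ for small $c$. Moreover $\int\psi\xi\ge cc_2/(2n)$.

Every $Q$ satisfies $R(f_+,Q)+R(f_-,Q)\ge2R_K(f_0)$. On the other hand,
$$R_K(f_+)+R_K(f_-)\le R(f_+,Q_1)+R(f_-,Q_0)=2R_K(f_0)-K^{-2}\int\psi\xi.$$
So $Q$ has loss at least $c/n$ for one of $f_\pm$.

*Randomized bound:* By Proposition 4 and monotonicity, we may assume $n\ge\sqrt K$. Use Proposition 6. For a large constant $C_3$, put
$$B=\lceil C_3n\sqrt K/M^2\rceil,\qquad P=\lceil B/L\rceil.$$
Then $MB\asymp n\log n$.

For each level $q$ of $Q_0$ in $C_j$, cut $[q-\frac1{6K},q]$ into $P$ equal pieces. For each piece form a *dipole*: a negative tent on the piece, and a positive tent on its translate by $\frac1{2K}$. Both tents have height $c/(KP)$.

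From the $LP$ dipoles in $C_j$, form $B$ disjoint groups of $\lfloor LP/B\rfloor$ each. Let $\psi_{j,i}$ be the sum of the $i$th group. For small $c$, every $f_\sigma$ lies in $\mathcal F_{m,a}$ and equals $1+O(1/K)$. All the $\psi_{j,i}$ have the same $L^1$ norm
$$\eta\asymp\frac{LP}B\cdot\frac1{(KP)^2}\asymp\frac1{MB\max\{K,MB\}}\ge\frac c{n\max\{K,n\}\log^2n}.\tag{9}$$

Suppose $j\in\Theta$. On both tents of a dipole,
$$\phi_{Q_0}-\phi_{Q_\Theta}=(x-q)^2-(x-q-\tau_j/K)^2.$$
Translation by $\frac1{2K}$ raises this by $\tau_j/K^2$. Hence $\int\psi_{j,i}(\phi_{Q_0}-\phi_{Q_\Theta})=\tau_j\eta/(2K^2)$. Choosing $\Theta=\{j:\sum_i\sigma_{j,i}>0\}$ gives
$$\mathbb ER_K(f_\sigma)\le R_K(f_0)+CK^{-2}n^{-4}-c\eta K^{-2}M\sqrt B.\tag{10}$$

Next apply Proposition 3 with $p\equiv1$. The optimal quantizers for $f_{\bar\sigma}$ lie in the fixed set $\mathcal Q(1)$. The process $Z_Q=\sum\bar\sigma_{j,i}\int\psi_{j,i}\phi_Q$ is centered. By the Azuma-Hoeffding bound, it satisfies Proposition 3(b) with $v=C\eta K^{-2}\sqrt n$. Therefore
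$$\mathbb ER_K(f_{\bar\sigma})\ge R_K(f_0)+\mathbb E\min_{\mathcal Q(1)}Z_Q\ge R_K(f_0)-C\eta K^{-2}\sqrt n\,K^{1/4}.\tag{11}$$

The constants in (10) and (11) do not depend on $C_3$, and $M\sqrt B\ge\sqrt{C_3n}\,K^{1/4}$. For large $C_3$, inequality (6) thus bounds the mean loss below by $c\eta\sqrt nK^{1/4}-Cn^{-4}$. By (9), the first term is at least $cr_{K,n}/\log^2n$. Since $K\le n^2$, it dominates the second. ∎

**Remark 1** (*Range of the slope bound*). For $m<2$ we have $\mathcal F_m=\mathcal F_{m,1-m/2}$. The theorems therefore cover $\mathcal F_m$ for every $m>0$ except $m=2$.

**Remark 2** (*Uniqueness*). Proposition 5 shows that, for every large $K$, some density of small slope has more than one optimal quantizer. None of our proofs uses the uniqueness or convergence statements of [3].

## V. Consequences for ALM and Discussion

An iterative scheme may make many sweeps, so its total number of evaluations can be large. Its fixed points, however, may be determined by few values. The ALM equations involve $f$ only at the $K$ levels and the two endpoints.

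**Corollary 5.1** (*Limits of fixed-point conditions*). Fix an integer $D\ge1$. Consider a condition on $K$-level quantizers $Q$ that depends on $f$ only through its values on a set $X(Q)$ of at most $DK$ points. Suppose that it has a solution for every density in the class. Then some density in the class has a solution whose loss is at least

- $cK^{-1/3}$, for the class $\mathcal F_m$ with $m>2$;
- $c/K$, for the class $\mathcal F_{m,a}$.

Here $c$ may also depend on $D$.

*Proof.* Take the density $f_0$ that hides the stated loss from $DK$ points, as given by Theorem 4.1 or 4.2. Let $Q$ be a solution for $f_0$. It is also a solution for every density that agrees with $f_0$ on $X(Q)$. ∎

Replacing ALM's chord by an interpolant of any fixed degree therefore cannot beat these orders for all fixed points. For comparison, the table gives the minimax loss at the evaluation budget of a single sweep, $n\asymp K$.

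| Class | Deterministic | Randomized |
|---|---|---|
| $\mathcal F_m$, $m>2$ | $K^{-1/3}$ | $K^{-1/2}$ |
| $\mathcal F_{m,a}$ | $K^{-1}$ | $K^{-5/4}$, up to $\log^2K$ |

On $\mathcal F_{m,a}$, a compander built from only $\sqrt K$ values already has loss $O(1/K)$. A worst-case loss of $o(1/K)$ requires $n/K\to\infty$ for deterministic designs, whereas $n/\sqrt K\to\infty$ suffices for randomized ones.

## VI. Conclusions

For large $K$ and a slope bound $m>2$, we have found the minimax loss of quantizer design from $n$ density values up to constant factors, with and without randomization. For densities bounded away from zero, the deterministic loss is also determined up to constants, and it is flat between $\sqrt K$ and $K$ evaluations. The randomized loss for that class is determined only up to $\log^2(Kn)$, and only for $n\le\exp(K^{1/3})$. The bounds count evaluations and make no claim about running time. The envelope cost of [3] is not treated.

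## Appendix A: Proof of Proposition 5

*An exact cost formula:* In both appendices we rescale $[0,1]$ to $[0,K]$ by $y=Kx$. The levels are $y_k=Kq_k$, and $h_k$ and $\phi_Q$ are measured in the new units. Put $b_0=0$, $b_K=K$ and $b_k=(y_k+y_{k+1})/2$. For $Q_0$ we have $h_k=1$ and $b_k=k$.

Let $V$ be smooth, with $V=V'=0$ at $0$ and $K$. Since $\phi_Q''=2-2\sum_{k=1}^{K-1}h_k\delta_{b_k}$,
$$\int_0^K\phi_QV''=2\int_0^KV-2{\sum}'h_kV(b_k).\tag{12}$$
The function $f_V(x)=1-\frac12V''(Kx)$ has integral $1$ and slope at most $\frac K2\sup|V'''|$. From (12) and $\sum'h_k=K$,
$$K^3R(f_V,Q)=\frac K{12}-\int_0^KV+E_V(Q),\qquad E_V(Q)={\sum}'\big[A(h_k)+h_kV(b_k)\big].\tag{13}$$

*The ripple:* For a small constant $c_0$, put $\alpha=c_0/K$ and
$$V_t(y)=\sin^2(\pi y)\big(\alpha\cos^2(\pi y)-t\big),\qquad t\ge0.$$
For every $t$ we have $E_{V_t}(Q_0)=0$. The minimum of $E_{V_t}$ is continuous and nonincreasing in $t$, and is zero at $t=0$.

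As a trial quantizer, shift level $k$ of $Q_0$ by $\min\{\frac12,\frac{k-1}{\sqrt K},\frac{K-k}{\sqrt K}\}$. All but $O(\sqrt K)$ terms of $E_{V_t}$ then equal $-t$, and the others are at most $C/K$. So $\min E_{V_t}\le C/\sqrt K-tK/2$.

Let $t_*$ be the largest $t$ for which the minimum is zero. Then $t_*\le CK^{-3/2}\le\alpha$. Take $f_0=f_{V_{t_*}}$. For small $c_0$ it has the required size and slope, and $Q_0$ is optimal for it.

*The second optimum:* For $t>t_*$, a minimizer has $E_{V_t}<0$, so one of its thresholds has $\cos^2(\pi b_j)<t/\alpha$. Let $t\downarrow t_*$ along a sequence and use compactness. This gives an optimal $Q_1$ for $f_0$ with $\cos^2(\pi b_j)\le CK^{-1/2}$ for some $j$.

Put $S=\sum'h_k\sin^2(\pi b_k)\le K$, computed for $Q_1$. The equation $E_{V_{t_*}}(Q_1)=0$ reads
$${\sum}'\Big[A(h_k)+\frac\alpha4h_k\sin^2(2\pi b_k)\Big]=t_*S\le\frac C{\sqrt K}.\tag{14}$$
In particular $|h_k-1|\le CK^{-1/4}$, which gives $|\xi|\le1$.

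The offsets $v_k=b_k-k$ satisfy $v_0=0$ and $|v_j|>\frac13$. Their increments $\frac12(h_k+h_{k+1})-1$ are at most $\frac1{32}$ in size. So there is a run of consecutive indices on which $\frac18\le|v_k|\le\frac14$, and across which $v_k$ changes by at least $\frac1{16}$.

If the run has $l$ indices, Cauchy-Schwarz shows that it contributes at least $c(1/l+\alpha l)\ge c/\sqrt K$ to the left side of (14). Since $t_*\le CK^{-3/2}$, it follows that $S\ge cK$.

Finally, apply (12) with $V=\sin^2(\pi y)$ to $Q_0$ and to $Q_1$. This gives
$$\int_0^1\xi(x)\cos(2\pi Kx)\,dx=\frac S{\pi^2K}\ge c_2.\qquad∎$$

## Appendix B: Proof of Proposition 6

We choose $V$ so that $E_V$ becomes a sum of nonnegative terms, and then follow sequences of levels on which those terms vanish. The constants in $O(\varepsilon^i)$ below are absolute. A bound "in $C^i$" applies to a function and its first $i$ derivatives.

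For a small constant $c_0$, put
$$\varepsilon=c_0/\sqrt K,\qquad L=\lceil4\log n/\varepsilon\rceil,\qquad w=\varepsilon L,\qquad M=\lfloor K/(7L)\rfloor.$$
The restriction on $n$ ensures $M\ge1$. Fix a smooth function $\Lambda_0:\mathbb R\to[0,1]$, supported in $[1,6]$ and equal to $1$ on $[2,5]$. With $k_j=7L(j-1)$, define
$$\Lambda(y)=w\sum_{j=1}^M\Lambda_0\Big(\frac{y-k_j}L\Big),\qquad W(y)=\frac{\Lambda'(y)\cos^2(\pi y)}{4\pi^2}.$$
Since $w\ge1$, we have $\Lambda^{(i)}=O(\varepsilon^i)$ for each fixed $i\ge1$.

*The potential:* Let
$$G(b,h)=\frac{W(b+h/2)-W(b-h/2)}h=\int_{-1/2}^{1/2}W'(b+sh)\,ds,$$
$$V(b)=\max_{h>0}\Big[G(b,h)-\frac{A(h)}h\Big].$$
The function $G$ and its derivatives of any fixed order are $O(\varepsilon)$. Because $\cos^2(\pi y)$ has period one, $G(\cdot,1)=O(\varepsilon^2)$ in $C^3$.

The function $A(h)/h$ has second derivative at least $\frac16$, and tends to infinity at both ends of $(0,\infty)$. The maximizer $H(b)$ is therefore unique, and solves
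$$\tfrac16(H-H^{-2})=\partial_hG(b,H).\tag{15}$$
By the implicit function theorem, $H$ is smooth and $H-1=O(\varepsilon)$ in $C^3$. In the decomposition
$$V=G(b,1)+[G(b,H)-G(b,1)]-A(H)/H,$$
each of the three terms is then $O(\varepsilon^2)$ in $C^3$.

If $W=W'=0$ at both points $b\pm\frac12$, then $H(b)=1$ and $V(b)=0$. This holds at all integers $b$, and for all $b$ near $0$ or $K$. Thus $f_0=f_V$ is a probability density equal to $1+O(1/K)$. Its slope is $O(c_0^2)$, which is at most $m/2$ for small $c_0$.

*Optimality of $Q_0$:* For $y\le y'$, write $h=y'-y$ and $b=(y+y')/2$. By the definition of $V$,
$$\Gamma(y,y'):=A(h)+hV(b)-W(y')+W(y)\ge0,$$
with equality when $h=H(b)$. Telescoping gives
$$E_V(Q)=\sum_{k=1}^{K-1}\Gamma(y_k,y_{k+1})+\Big[\frac{A(h_0)}2-W(y_1)\Big]+\Big[\frac{A(h_K)}2+W(y_K)\Big].\tag{16}$$
The first bracket is nonnegative. Indeed, $W(y_1)=0$ if $y_1\le L$, and otherwise $A(h_0)/2\ge1\ge|W|$. The second bracket is treated in the same way. Every term vanishes for $Q_0$, so $Q_0$ is optimal.

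*Sequences of zero cost:* The map $b\mapsto b-H(b)/2$ is a diffeomorphism of $\mathbb R$. Define $T$ by $T(b-H(b)/2)=b+H(b)/2$, so that $\Gamma(y,T(y))=0$.

We have $\partial_hG(b,1)=W'(b-\frac12)+O(\varepsilon^2)$ in $C^1$. Equation (15) therefore gives, also in $C^1$,
$$T(y)=y+1+2W'(y)+O(\varepsilon^2)=y+1-\frac{\Lambda'(y)\sin(2\pi y)}{2\pi}+O(\varepsilon^2).$$
The last remainder vanishes at half-integers, since $T(k-\frac12)=k+\frac12$. Write an orbit of $T$ as $y_k=k-\frac12+u_k$. As long as $0<u_k\le\frac13$,
$$u_{k+1}=u_k+\frac{\Lambda'(k)\sin(2\pi u_k)}{2\pi}+O(\varepsilon^2u_k).$$
The function $\log\tan(\pi u)$ has derivative $2\pi/\sin(2\pi u)$ and second derivative $O(u^{-2})$ on $(0,\frac25]$. So $z_k=\log\tan(\pi u_k)$ satisfies
$$z_{k+1}-z_k=\Lambda(k+1)-\Lambda(k)+O(\varepsilon^2).$$

For block $j$, start at index $k_j+2$ with $z=-w$, and continue to index $k_j+7L-1$. The accumulated error is $O(K\varepsilon^2)=O(c_0^2)$. For small $c_0$, induction gives
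$$|z_k-\Lambda(k)+w|\le\tfrac12$$
throughout. This keeps $u_k$ in $(0,\frac13)$, as the induction requires.

At both ends of the block, $u_k=O(e^{-w})=O(n^{-4})$. On $[k_j+2L,k_j+5L]$ we have $\Lambda=w$ and $W=0$. Apart from a bounded number of indices at the ends of that interval, $u_k$ is therefore a constant $\tau_j$. Since $|\log\tan(\pi\tau_j)|\le\frac12$, it lies in $[\frac16,\frac13]$.

*The quantizers:* Let $C_j=[(k_j+3L)/K,(k_j+4L)/K]$. Obtain $Q_\Theta$ from $Q_0$ by substituting these orbits in the blocks $j\in\Theta$. The stated form of $\phi_{Q_\Theta}$ on each $C_j$ follows.

In (16), only the two junction terms of each altered block can be nonzero, and each is $O(n^{-4})$. By (13),
$$R(f_0,Q_\Theta)-R_K(f_0)\le CMK^{-3}n^{-4}\le CK^{-2}n^{-4}.\qquad∎$$
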